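\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for Adam-type Reinforcement Learning Algorithms under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiong, Xu, Liang and Zhang gave convergence rates for policy gradient (PG) and temporal difference (TD) learning with AMSGrad updates along a Markovian trajectory. We give a short, self-contained proof of these rates. For PG, the differentiated Bellman equation shows that the sampling bias is the expected increment of the gradient of the value function. The momentum error is also an increment, so one summation by parts handles both. No mixing time, auxiliary chain or stationary distribution enters the PG proof, and the same summation covers TD. For both algorithms the error after $T$ iterations is $\cO(1/(\alpha T)+\alpha)$ with a constant stepsize $\alpha$, and $\cO(1/\sqrt{T})$ with a diminishing stepsize. These are the original bounds without their logarithmic factors, and they hold under weaker hypotheses.
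\end{abstract}

\section{Introduction}

Two basic tasks in reinforcement learning (RL) are to improve a policy and to evaluate one. Policy gradient (PG) \citep{sutton2000} addresses the first, and temporal difference (TD) learning \citep{sutton1988} the second. Both are often run with an adaptive optimizer such as Adam \citep{kingma2015} or its variant AMSGrad \citep{reddi2018}, on samples taken from one trajectory.

\citet{xiong2020} were the first to analyze the resulting algorithms, PG-AMSGrad and TD-AMSGrad. Their theorems state that a constant stepsize gives convergence at the rate $\cO(1/T)$, up to an error controlled by the stepsize. A diminishing stepsize gives the rates $\cO(\log^2T/\sqrt T)$ for PG and $\cO(\log T/\sqrt T)$ for TD.

The difficulty is that the update is biased in three ways: the samples come from a chain that may move with the policy, the momentum contains old gradients, and the preconditioner is correlated with the samples. The original PG proof introduces auxiliary iterates, goes back one mixing time, and compares the trajectory in total variation with a chain whose policy is frozen. It then estimates eight error terms. TD receives a separate argument. \emph{The purpose of this paper is to derive all four convergence theorems from one telescoping identity.}

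\subsection{Our Contribution}

The proof rests on two observations. (1) PG-AMSGrad samples from the kernel $\gamma\mathbb P+(1-\gamma)\zeta$, which restarts from the initial distribution $\zeta$. For this kernel, the derivative of the Bellman equation reads
\[
\nabla J(\theta_t)-\E[g_t\mid\mf_t]=\E\big[\nabla V_{\theta_t}(s_{t+1})-\nabla V_{\theta_t}(s_t)\mid\mf_t\big],
\]
where $g_t$ is the gradient estimate, $J$ the objective and $V_\theta$ the value function. The bias therefore telescopes, up to the change of $\nabla V_\theta$ in one update. That change is bounded by the same computation that shows $J$ to be smooth. (2) The difference between $g_t$ and the momentum $m_t$ is a multiple of $m_t-m_{t-1}$, so it joins the same telescoping sum. The preconditioner is then just a weight of bounded variation.

We obtain Theorems 1--4 of \citet{xiong2020}, numbered in the same way here, with three improvements. (1) All logarithmic factors disappear. (2) PG needs no mixing assumption, and neither algorithm needs a relation between $\beta_1$ and $\beta_2$. (3) TD may use a constant momentum parameter, a case raised in their conclusion. Our constants are explicit, but they are not the expressions printed there, some of which need correction. Appendix~\ref{app:compare} compares the two; the proofs do not depend on it. Our references are to the arXiv version of that paper.

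\subsection{Related Work}

We know of no other proof of these four theorems. The work closest to our argument is the following.

\textbf{Stochastic approximation with Markovian noise:} Telescoping the noise by means of a Poisson equation is classical \citep{benveniste1990}. \citet{karimi2019} use it to obtain finite-time nonconvex bounds without momentum or coordinatewise adaptation. Applying that theory to PG requires ergodicity of the sampling chain, identification of its stationary mean through the policy gradient theorem, and a perturbation bound for the Poisson solution. Our proof needs none of these steps, because the solution is $\nabla V_\theta$.

\textbf{Convergence analysis of PG:} The differentiated Bellman equation is the first step in the proof of the policy gradient theorem \citep{sutton2000}, and its average-reward form appears in \citet{marbach2001}. \citet{tosatto2022} call it the gradient Bellman equation and use it to build an estimator. We use it to cancel the bias along a trajectory whose policy keeps changing. The restart kernel is due to \citet{konda2002}. The Q-function estimator and the likelihood-ratio approach to smoothness can be found in \citet{zhang2020}.

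\textbf{Convergence analysis of TD:} Strong monotonicity of the mean TD direction goes back to \citet{tsitsiklis1997} and underlies the finite-time bounds of \citet{bhandari2018}. For nonadaptive TD, \citet{mitra2024} gives a short analysis, and \citet{lee2026} use the Poisson equation. \citet{sun2020} study an AdaGrad-type variant.

\textbf{Convergence analysis of Adam-type algorithms:} Our treatment of momentum comes from \citet{alacaoglu2020}, who telescope it in online and i.i.d.\ optimization and so avoid both auxiliary iterates and a decaying $\beta_1$. Summing the decrements of the inverse preconditioner is also standard \citep{zhou2018,chen2019}. With dependent data, \citet{alacaoglu2023} analyze scalar AdaGrad and heavy-ball momentum by conditioning on the distant past. \citet{dorfman2022} and \citet{godichon2026} instead change the gradient estimator to a multilevel Monte Carlo one.

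\section{Preliminary}

This section fixes the setting and states the lemma shared by both algorithms.

\subsection{Markov Decision Process}

Let $\mathcal S$ be a countable state space and $\mathcal A$ a finite action space. The transition kernel is $\mathbb P(\cdot|s,a)$, the reward is $R(s,a)\in[0,R_{\max}]$, the discount factor is $\gamma\in(0,1)$, and the initial distribution is $\zeta$. The value and Q-functions of a policy $\pi$ are
\begin{equation}\label{eq:VQ}
V(s)=\E\Big[\sum_{n\ge1}\gamma^nR(s_n,a_n)\,\Big|\,s_1=s\Big],\qquad
Q(s,a)=\gamma R(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)V(s').
\end{equation}
They satisfy the Bellman equation $V(s)=\sum_a\pi(a|s)Q(s,a)$.

\subsection{Update Rule of AMSGrad}\label{sec:ams}

Let $\mathcal D\subseteq\mathbb R^d$ be closed and convex. Fix $\theta_1\in\mathcal D$, parameters $\beta_1,\beta_2\in[0,1)$, and nonincreasing deterministic sequences $\alpha_t>0$ and $\beta_{1t}\in[0,\beta_1]$. Starting from $m_0=\hat v_0=0$, AMSGrad computes
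\begin{equation}\label{eq:ams}
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\\
\hat v_t&=\max\{\hat v_{t-1},\ \beta_2\hat v_{t-1}+(1-\beta_2)g_t^2\},\qquad H_t=\diag(\hat v_t)^{1/2},\\
\theta_{t+1}&=\argmin_{\theta\in\mathcal D}\norm{\theta-(\theta_t-\alpha_tH_t^{-1}m_t)}_{H_t}.
\end{aligned}
\end{equation}
Here squares and maxima are coordinatewise, and $\norm{x}_H^2=x^\top Hx$. Both $\beta_{1t}=\beta_1$ and $\beta_{1t}=\beta_1\lambda^t$ with $\lambda\in(0,1)$ are allowed.\footnote{The pseudocode of \citet{xiong2020} interchanges $\beta$ and $1-\beta$. For constant parameters this is only a renaming. For the schedule $\beta_1\lambda^t$, their proof uses the momentum recursion in \eqref{eq:ams}, as we do.}

As in \citet{xiong2020}, we assume throughout an initialization with $|g_{1,i}|\ge G_0>0$ for every $i$. In both applications $\norm{g_t}\le G$ for a constant $G$. Put
\[
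\varepsilon=\sqrt{1-\beta_2}\,G_0,\qquad M=G/\varepsilon .
\]
Then
\begin{equation}\label{eq:basic}
\norm{m_t}\le G,\qquad \varepsilon I\preceq H_1\preceq H_2\preceq\dots\preceq GI,\qquad \norm{\theta_{t+1}-\theta_t}\le M\alpha_t .
\end{equation}
The first two claims follow by induction. The third holds because projection is nonexpansive in $\norm{\cdot}_{H_t}$, so that $\varepsilon\norm{\theta_{t+1}-\theta_t}^2\le\alpha_t^2m_t^\top H_t^{-1}m_t\le\alpha_t^2G^2/\varepsilon$.

\subsection{Notations}

Unmarked norms are Euclidean, gradients are taken in $\theta$, and $S_T=\sum_{t=1}^T\alpha_t$. The $\sigma$-field $\mf_t$ contains everything drawn up to and including $s_t$, but not $a_t$. Thus $\theta_t$ is $\mf_t$-measurable, while $g_t$, $m_t$ and $H_t$ are $\mf_{t+1}$-measurable.

\subsection{Bias of the AMSGrad Direction}

The next lemma lets us replace $m_t$ by a mean direction $h(\theta_t)$ in any sum whose weights have small total variation. The weights may depend on the current sample.

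\begin{lemma}[Telescoping the bias]\label{lem:bias}
Let $m_t$ be as in \eqref{eq:ams}, with $\norm{g_t}\le G$ and $\norm{\theta_{t+1}-\theta_t}\le M\alpha_t$. Let $h:\mathcal D\to\mathbb R^d$ and $u:\mathcal D\times\mathcal S\to\mathbb R^d$ satisfy $\norm h\le G$ and $\norm u\le U$, with each $u(\cdot,s)$ being $\Lambda$-Lipschitz. Suppose that
\begin{equation}\label{eq:P}
\E\big[g_t+u(\theta_t,s_{t+1})-u(\theta_t,s_t)\mid\mf_t\big]=h(\theta_t)\qquad(t\ge2).
\end{equation}
Let $w_0=0$, and let $w_t$ be $\mf_{t+1}$-measurable with $\norm{w_t}\le W$. Then
\[
\E\sum_{t=1}^T\ip{w_t}{h(\theta_t)-m_t}\le K\,\E\sum_{t=1}^T\norm{w_t-w_{t-1}}+\Lambda MWS_T,
\qquad K:=2U+\frac{3G}{1-\beta_1}.
\]
\end{lemma}

Since \eqref{eq:P} is not required at $t=1$, it does not matter how the first sample is selected to meet the initialization condition.

\section{Convergence of PG-AMSGrad under Markovian Sampling}

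We first treat PG with a general nonlinear policy class.

\subsection{Policy Gradient and PG-AMSGrad}

Let $\pi_\theta$, $\theta\in\mathbb R^d$, be a family of policies, with functions $V_\theta,Q_\theta$ as in \eqref{eq:VQ}. The objective is
\[
J(\theta)=(1-\gamma)\sum_s\zeta(s)V_\theta(s)\in[0,R_{\max}].
\]
The factor $1-\gamma$ is implicit in \citet{xiong2020}, whose proofs write $\nabla J$ as a mean under a visitation distribution of total mass one. For the unnormalized objective, divide the bounds below by $(1-\gamma)^2$.

At time $t$, PG-AMSGrad draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$. It runs a fresh rollout $(s'_k,a'_k)_{k\ge1}$ of $\pi_{\theta_t}$ from $(s_t,a_t)$, with an independent horizon $N$ satisfying $\Pr(N\ge k)=\gamma^{k/2}$, and sets
\[
\hat Q_t=\sum_{k=1}^N\gamma^{k/2}R(s'_k,a'_k),\qquad g_t=\hat Q_t\,\nabla\log\pi_{\theta_t}(a_t|s_t).
\]
It then applies \eqref{eq:ams} with $\mathcal D=\mathbb R^d$, so that $\theta_{t+1}=\theta_t-\alpha_tH_t^{-1}m_t$, and draws
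\[
s_{t+1}\sim\hat P(\cdot|s_t,a_t):=\gamma\mathbb P(\cdot|s_t,a_t)+(1-\gamma)\zeta .
\]
We use only two properties of the rollout: $\E[\hat Q_t\mid\mf_t,a_t]=Q_{\theta_t}(s_t,a_t)$, and $0\le\hat Q_t\le R_{\max}\sqrt\gamma/(1-\sqrt\gamma)\le2R_{\max}/(1-\gamma)$.

We have kept the sign of the update used by \citet{xiong2020}. For ascent, replace $g_t,u,J$ by $-g_t,-u,R_{\max}-J$ throughout.

\subsection{Technical Assumptions}

\begin{assumption}\label{asp:policy}
For every $(s,a)$, the score $\nabla\log\pi_\theta(a|s)$ exists, has norm at most $c_\Theta$, and is $L$-Lipschitz in $\theta$.
\end{assumption}

This is part of Assumption 1 of \citet{xiong2020}; their mixing assumption is not needed. In this section $G=2c_\Theta R_{\max}/(1-\gamma)$, so that $\norm{g_t}\le G$.

\subsection{Convergence of PG-AMSGrad}

The following lemma contains everything that we need to know about the decision process.

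\begin{lemma}[Gradient Bellman equation]\label{lem:pg}
Under Assumption~\ref{asp:policy}, the functions $h=\nabla J$ and $u(\theta,s)=\nabla V_\theta(s)$ satisfy the hypotheses of Lemma~\ref{lem:bias} with
\[
U=\frac{c_\Theta R_{\max}}{(1-\gamma)^2},\qquad
\Lambda=\frac{LR_{\max}}{(1-\gamma)^2}+\frac{2c_\Theta^2R_{\max}}{(1-\gamma)^3}.
\]
Moreover, $\nabla J$ is Lipschitz with constant $c_J=(1-\gamma)\Lambda$.
\end{lemma}

With $K$ as in Lemma~\ref{lem:bias}, define
\[
C_1=(d+1)KGM,\qquad C_2=M^2\big(Kc_J+Gc_J/2+G\Lambda\big).
\]
Neither constant depends on $T$ or on the stepsizes.

\begin{theorem}[PG-AMSGrad with constant stepsize]\label{thm:pg1}
Under Assumption~\ref{asp:policy}, PG-AMSGrad with $\alpha_t=\alpha>0$ satisfies, for all $T\ge1$,
\[
\min_{t\le T}\E\norm{\nabla J(\theta_t)}^2\le\frac{GJ(\theta_1)/\alpha+C_1}{T}+\alpha C_2 .
\]
\end{theorem}

The limiting error is $\cO(\alpha)$, compared with $\cO(\alpha\log^2(1/\alpha))$ in the original theorem. A diminishing stepsize removes it.

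\begin{theorem}[PG-AMSGrad with diminishing stepsize]\label{thm:pg2}
Under Assumption~\ref{asp:policy}, PG-AMSGrad with $\alpha_t=\alpha/\sqrt t$ satisfies, for all $T\ge1$,
\[
\min_{t\le T}\E\norm{\nabla J(\theta_t)}^2\le\frac{C_1}{T}+\frac{GR_{\max}/\alpha+2\alpha C_2}{\sqrt T}.
\]
\end{theorem}

Both bounds also hold for the average over $t\le T$.

\subsection{Implication on Vanilla PG under Markovian Data}

The same proof applies to PG-SGD, which samples as above and sets $\theta_{t+1}=\theta_t-\alpha_tg_t$.

\begin{proposition}\label{prop:sgd}
Under Assumption~\ref{asp:policy}, and with $K=2U+3G$, PG-SGD with nonincreasing stepsizes satisfies
\[
\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le\frac{R_{\max}}{\alpha_T}+KG+G\big(Kc_J+Gc_J/2+G\Lambda\big)S_T .
\]
\end{proposition}

\section{Convergence of TD-AMSGrad under Markovian Sampling}

We now apply Lemma~\ref{lem:bias} to policy evaluation, with different weights.

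\subsection{TD Learning and TD-AMSGrad}

Fix a policy $\pi$, with state transition matrix $P$ and stationary distribution $\nu$. The value function is approximated by $\phi(s)^\top\theta$, where $\phi:\mathcal S\to\mathbb R^d$. TD-AMSGrad draws $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim\mathbb P(\cdot|s_t,a_t)$, and applies \eqref{eq:ams} to $g_t=g(\theta_t;s_t,a_t,s_{t+1})$, where
\[
g(\theta;s,a,s')=\big(\phi(s)^\top\theta-R(s,a)-\gamma\phi(s')^\top\theta\big)\phi(s).
\]
Its output is $\theta_{\rm out}=\frac1T\sum_{t=1}^T\theta_t$. Let $f_\theta(s)$ be the mean of $g(\theta;s,a,s')$ given $s$, and let $\bar g(\theta)=\sum_s\nu(s)f_\theta(s)$. The target $\theta^\star$ is the zero of $\bar g$.

\subsection{Technical Assumptions}

\begin{assumption}\label{asp:mix}
The constant $\kappa:=\sum_{k\ge0}\sup_s\norm{P^k(s,\cdot)-\nu}_1$ is finite.
\end{assumption}

\begin{assumption}\label{asp:feat}
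We have $\norm{\phi(s)}\le1$ for all $s$, and the smallest eigenvalue $\omega$ of $\sum_s\nu(s)\phi(s)\phi(s)^\top$ is positive.
\end{assumption}

\begin{assumption}\label{asp:dom}
The set $\mathcal D$ contains $0$ and $\theta^\star$, and has diameter at most $D_\infty$.
\end{assumption}

These hold in the setting of \citet{xiong2020}. In particular, their geometric mixing bound $\sigma\rho^t$ in total variation gives $\kappa\le2\sigma/(1-\rho)$. In this section $G=R_{\max}+(1+\gamma)D_\infty$, which bounds $\norm{g(\theta;s,a,s')}$ on $\mathcal D$.

\subsection{Convergence of TD-AMSGrad}

\begin{lemma}\label{lem:td}
Under Assumptions~\ref{asp:mix}--\ref{asp:dom}, the hypotheses of Lemma~\ref{lem:bias} hold for $h=\bar g$ and a function $u$ with $U=\kappa G$ and $\Lambda=2\kappa$. Moreover,
\begin{equation}\label{eq:mono}
\ip{\theta-\theta^\star}{\bar g(\theta)}\ge c\norm{\theta-\theta^\star}^2,\qquad c:=(1-\gamma)\omega .
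\end{equation}
\end{lemma}

Accordingly, let $K=2\kappa G+3G/(1-\beta_1)$, and define
\[
C_3=\frac{dGD_\infty^2}{2c},\qquad C_4=\frac{KD_\infty}{c},\qquad C_5=\frac{M(G/2+K+2\kappa D_\infty)}{c}.
\]

\begin{theorem}[TD-AMSGrad with constant stepsize]\label{thm:td1}
Under Assumptions~\ref{asp:mix}--\ref{asp:dom}, TD-AMSGrad with $\alpha_t=\alpha>0$ satisfies, for all $T\ge1$,
\[
\E\norm{\theta_{\rm out}-\theta^\star}^2\le\frac{C_3/\alpha+C_4}{T}+\alpha C_5 .
\]
\end{theorem}

As for PG, the limiting error is $\cO(\alpha)$, and a diminishing stepsize gives exact convergence.

\begin{theorem}[TD-AMSGrad with diminishing stepsize]\label{thm:td2}
Under Assumptions~\ref{asp:mix}--\ref{asp:dom}, TD-AMSGrad with $\alpha_t=\alpha/\sqrt t$ satisfies, for all $T\ge1$,
\[
\E\norm{\theta_{\rm out}-\theta^\star}^2\le\frac{C_3/\alpha+2\alpha C_5}{\sqrt T}+\frac{C_4}{T}.
\]
\end{theorem}

Both theorems cover every momentum schedule of Section~\ref{sec:ams}, including a constant one. They remain valid with any $c>0$ for which the inequality in \eqref{eq:mono} holds.

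\section{Conclusion}

The sampling bias and the momentum error of AMSGrad are, up to small terms, the increments of one bounded sequence. For PG that sequence is $\nabla V_{\theta_t}(s_t)+\frac{\beta_{1t}}{1-\beta_{1t}}m_{t-1}$. After one summation by parts, only the usual descent inequality remains for PG, and only the usual projection inequality for TD. The argument relies on the monotonicity of the preconditioner, so unmodified Adam would require a further idea.

\newpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\section{Proof of Lemma \ref{lem:bias}}

Let $b_t=\beta_{1t}/(1-\beta_{1t})$. This sequence is nonincreasing and at most $b:=\beta_1/(1-\beta_1)$. The momentum recursion says that $g_t-m_t=b_t(m_t-m_{t-1})$. Hence
\[
e_t:=h(\theta_t)-m_t=y_{t+1}-y_t+\xi_t+r_t,
\]
where
\begin{align*}
y_t&=u(\theta_t,s_t)+b_tm_{t-1},\\
\xi_t&=h(\theta_t)-g_t-u(\theta_t,s_{t+1})+u(\theta_t,s_t),\\
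r_t&=u(\theta_t,s_{t+1})-u(\theta_{t+1},s_{t+1})+(b_t-b_{t+1})m_t .
\end{align*}
Split $w_t=(w_t-w_{t-1})+w_{t-1}$ and sum $\ip{w_{t-1}}{y_{t+1}-y_t}$ by parts. Since $w_0=0$,
\[
\sum_{t=1}^T\ip{w_t}{e_t}
=\sum_{t=1}^T\ip{w_t-w_{t-1}}{e_t+y_{T+1}-y_{t+1}}
+\sum_{t=2}^T\ip{w_{t-1}}{\xi_t}
+\sum_{t=2}^T\ip{w_{t-1}}{r_t}.
\]
Write $Z=\sum_{t=1}^T\norm{w_t-w_{t-1}}$. The first sum on the right is at most $2(G+U+bG)Z$, because $\norm{e_t}\le2G$ and $\norm{y_t}\le U+bG$. The second has mean zero by \eqref{eq:P}, because $w_{t-1}$ is $\mf_t$-measurable. The third is at most $\Lambda MWS_T+bGZ$, because $\norm{r_t}\le\Lambda M\alpha_t+(b_t-b_{t+1})G$ and $\norm{w_{t-1}}\le\min\{W,Z\}$. Finally, $2U+(2+3b)G\le K$. \qed

\section{Proof of Lemma \ref{lem:pg}}

\textbf{Step 1: Smoothness of the value function.} Fix $s$ and $n$. Under $\pi_\theta$, a path $x=(s_1,a_1,\dots,s_n,a_n)$ with $s_1=s$ has probability $p_\theta(x)=q(x)\prod_{k\le n}\pi_\theta(a_k|s_k)$, where $q(x)$ is the product of its transition probabilities. Thus $\nabla p_\theta=p_\theta\psi_\theta$, where $\psi_\theta$ is a sum of $n$ scores. It has norm at most $nc_\Theta$ and is $nL$-Lipschitz. Since $\norm{\nabla p_\theta}\le nc_\Theta q$ and $\sum_xq(x)=|\mathcal A|^n$, we may differentiate term by term:
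\[
\nabla\,\E R(s_n,a_n)=\sum_xp_\theta(x)\psi_\theta(x)R(s_n,a_n).
\]
This has norm at most $R_{\max}nc_\Theta$. Integrating $\nabla p_\theta$ along a segment gives $\sum_x|p_\theta(x)-p_{\theta'}(x)|\le nc_\Theta\norm{\theta-\theta'}$, so it is also Lipschitz with constant $R_{\max}(nL+n^2c_\Theta^2)$.

Multiply by $\gamma^n$ and sum, using $\sum n\gamma^n\le(1-\gamma)^{-2}$ and $\sum n^2\gamma^n\le2(1-\gamma)^{-3}$. The series of gradients converges uniformly, so $\nabla V_\theta(s)$ exists, is bounded by $U$, and is $\Lambda$-Lipschitz. Averaging over $\zeta$ shows that $\nabla J$ is bounded by $(1-\gamma)U\le G$ and is $c_J$-Lipschitz.

\medskip\noindent\textbf{Step 2: The identity \eqref{eq:P}.} As $\nabla V_\theta$ is bounded, we may differentiate the Bellman equation:
\[
\nabla V_\theta(s)=\sum_a\pi_\theta(a|s)\Big[Q_\theta(s,a)\nabla\log\pi_\theta(a|s)+\gamma\sum_{s'}\mathbb P(s'|s,a)\nabla V_\theta(s')\Big].
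\]
Adding $\nabla J(\theta)=(1-\gamma)\sum_{s'}\zeta(s')\nabla V_\theta(s')$ to both sides turns $\gamma\mathbb P$ into $\hat P$:
\begin{equation}\label{eq:gbe}
\nabla V_\theta(s)+\nabla J(\theta)=\sum_a\pi_\theta(a|s)\Big[Q_\theta(s,a)\nabla\log\pi_\theta(a|s)+\sum_{s'}\hat P(s'|s,a)\nabla V_\theta(s')\Big].
\end{equation}
At $(\theta,s)=(\theta_t,s_t)$, the right side is $\E[g_t+\nabla V_{\theta_t}(s_{t+1})\mid\mf_t]$. \qed

\section{Proof of Theorems \ref{thm:pg1} and \ref{thm:pg2} and Proposition \ref{prop:sgd}}\label{app:pg}

Take $w_t=H_t^{-1}\nabla J(\theta_t)$ for $t\ge1$, so that $\norm{w_t}\le M$. By \eqref{eq:basic}, for $t\ge2$,
\[
\norm{w_t-w_{t-1}}\le G\tr(H_{t-1}^{-1}-H_t^{-1})+c_JM\alpha_{t-1}/\varepsilon .
\]
The traces telescope, and $\tr H_1^{-1}\le d/\varepsilon$. Including the term $\norm{w_1}$, we get
\begin{equation}\label{eq:var}
\sum_{t=1}^T\norm{w_t-w_{t-1}}\le(d+1)M+c_JMS_T/\varepsilon .
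\end{equation}
Smoothness of $J$ gives $J(\theta_{t+1})\le J(\theta_t)-\alpha_t\ip{w_t}{m_t}+c_JM^2\alpha_t^2/2$. Divide by $\alpha_t$ and sum. Since $0\le J\le R_{\max}$ and $1/\alpha_t$ is nondecreasing,
\begin{equation}\label{eq:desc}
\sum_{t=1}^T\ip{w_t}{m_t}\le\Delta_T+\frac{c_JM^2}{2}S_T,\qquad
\Delta_T:=\frac{J(\theta_1)}{\alpha_1}+R_{\max}\Big(\frac1{\alpha_T}-\frac1{\alpha_1}\Big)\le\frac{R_{\max}}{\alpha_T}.
\end{equation}
Also $\norm{\nabla J(\theta_t)}^2\le G\ip{w_t}{\nabla J(\theta_t)}$, because $H_t\preceq GI$. Add the expectation of \eqref{eq:desc} to the inequality of Lemma~\ref{lem:bias} with $W=M$, and insert \eqref{eq:var}. This gives
\[
\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le G\Delta_T+C_1+C_2S_T .
\]
Now divide by $T$. For Theorem~\ref{thm:pg1}, use $\Delta_T=J(\theta_1)/\alpha$ and $S_T=\alpha T$. For Theorem~\ref{thm:pg2}, use $\Delta_T\le R_{\max}\sqrt T/\alpha$ and $S_T\le2\alpha\sqrt T$.

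For Proposition~\ref{prop:sgd}, repeat the argument with $H_t=I$, $\beta_1=0$ and $M=W=G$. The right side of \eqref{eq:var} becomes $G+c_JGS_T$, and $\ip{w_t}{\nabla J(\theta_t)}=\norm{\nabla J(\theta_t)}^2$. \qed

\section{Proof of Lemma \ref{lem:td}}

On $\mathcal D$, the function $f_\theta(s)$ is bounded by $G$ and is $2$-Lipschitz in $\theta$. Therefore
\[
u(\theta,s)=\sum_{k\ge0}\sum_{s'}\big(P^k(s,s')-\nu(s')\big)f_\theta(s')
\]
is bounded by $\kappa G$ and is $2\kappa$-Lipschitz. Shifting the index $k$ gives $u-Pu=f_\theta-\bar g(\theta)$, which is \eqref{eq:P}.

Next, let $s\sim\nu$ and $s'\sim P(s,\cdot)$. The variables $X=\phi(s)^\top(\theta-\theta')$ and $X'=\phi(s')^\top(\theta-\theta')$ have the same law. By the Cauchy--Schwarz inequality,
\[
\ip{\theta-\theta'}{\bar g(\theta)-\bar g(\theta')}=\E[X^2-\gamma XX']\ge(1-\gamma)\E X^2\ge c\norm{\theta-\theta'}^2 .
\]
Hence the affine map $\bar g$ has a unique zero $\theta^\star$, and \eqref{eq:mono} holds. \qed

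\section{Proof of Theorems \ref{thm:td1} and \ref{thm:td2}}

Take $w_t=\theta_t-\theta^\star$ for $t\ge1$. Then $\norm{w_t}\le D_\infty$ and $\sum_{t=1}^T\norm{w_t-w_{t-1}}\le D_\infty+MS_T$. Let $B_t=H_t/\alpha_t$ and $B_0=0$, so that $B_t\succeq B_{t-1}$. Nonexpansiveness of the projection gives $\norm{w_{t+1}}_{H_t}\le\norm{w_t-\alpha_tH_t^{-1}m_t}_{H_t}$, and hence
\[
2\ip{w_t}{m_t}\le\norm{w_t}_{B_t}^2-\norm{w_{t+1}}_{B_t}^2+GM\alpha_t .
\]
Sum over $t$, using $w_t^\top(B_t-B_{t-1})w_t\le D_\infty^2\tr(B_t-B_{t-1})$, to obtain
\begin{equation}\label{eq:regret}
2\sum_{t=1}^T\ip{w_t}{m_t}\le\frac{D_\infty^2\tr H_T}{\alpha_T}+GMS_T .
\end{equation}
Since $\tr H_T\le dG$, combining \eqref{eq:mono}, \eqref{eq:regret} and Lemma~\ref{lem:bias} with $W=D_\infty$ gives
\[
\sum_{t=1}^T\E\norm{\theta_t-\theta^\star}^2\le\frac{C_3}{\alpha_T}+C_4+C_5S_T .
\]
Divide by $T$ and apply Jensen's inequality. The two theorems follow from $S_T=\alpha T$ and $S_T\le2\alpha\sqrt T$, respectively. \qed

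\section{Comparison of Constants}\label{app:compare}

This appendix is not used in the proofs above. It relates our constants to those printed by \citet{xiong2020}.

\subsection{Corrections to the Printed Constants}

The rollout $\hat Q_t$ can exceed $R_{\max}/(1-\gamma)$, which explains the factor $2$ in our $G$ for PG. The initialization bounds $H_t$ from below by $\sqrt{1-\beta_2}\,G_0$, and not by $G_0$.

Two steps in the original PG proof also affect its constants. It bounds $\sum_{t\le T}\norm{H_t^{-1}g_t}^2$ independently of $T$, which fails for a constant sequence $g_t$. It also separates $H_{t-1}^{-1}$ from the sample at time $t$ inside an expectation conditioned on time $t-\tau$, although the two can be correlated.

The original TD proof reaches the trace in \eqref{eq:regret} and bounds it by $G$, omitting the factor $d$. It also uses $c=(1-\gamma)\sqrt\omega$, and with that value the printed Theorem 3 is false. To see this, take $d=1$, $R\equiv0$, $\mathcal D=[-1,1]$ and $\theta_1=1$. Let the initial state have feature $1$, and let all transitions lead to an absorbing state with feature $\eta\in(0,1)$. Then $\omega=\eta^2$, $\theta^\star=0$, $g_1\in[1-\gamma,1]$, and $|g_t|\le\eta^2$ for $t\ge2$. Hence $|m_t|\le\beta_1^{t-1}+\eta^2$, and $|\theta_t-1|=\cO(\alpha+\alpha T\eta^2)$ for $t\le T$. Choose $\alpha=\eta^2$ and $T=\lceil\eta^{-7/2}\rceil$. As $\eta\to0$, the squared error tends to $1$, while the printed bound is $\cO\big(1/(\alpha\eta T)+\alpha\log^2(1/\alpha)/\eta\big)$ and tends to $0$.

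\subsection{Dependence on the Mixing Time}

The original PG constants involve the mixing time $\tau^*=\min\{\tau:\sigma\rho^\tau\le\alpha_T\}$, which can be smaller than $1/(1-\gamma)$. Our argument can use this information too. Let $\hat P_\theta$ be the state kernel induced by $\hat P$ and $\pi_\theta$, with stationary law $\mu_\theta$. Assume, as they do, that
\[
\delta_k:=\sup_{\theta,s}\big\|\hat P_\theta^k(s,\cdot)-\mu_\theta\big\|_1\le2\sigma\rho^k,
\]
where we take $\sigma\ge1$. Put $\hat\kappa=\sum_{k\ge0}\delta_k$. Since $\delta_k\le2$, we have $\hat\kappa\le2\big(\lceil\log_\rho\sigma^{-1}\rceil+\frac1{1-\rho}\big)$. Since also $\delta_{j+k}\le\delta_j\delta_k$, we have $\hat\kappa\le4\tau^*$ whenever $\alpha_T\le1/4$.

Let $\ell=\sup_{\theta,s}\sum_a\norm{\nabla\pi_\theta(a|s)}$. This is at most $|\mathcal A|L_\pi$ if each $\pi_\theta(a|s)$ is $L_\pi$-Lipschitz. We claim that the centered function $u_\theta=\nabla V_\theta-\zeta\nabla V_\theta$, which still satisfies \eqref{eq:P}, allows the constants
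\begin{equation}\label{eq:mixconst}
U=2\hat\kappa G,\qquad c_J=\frac{(L+c_\Theta\ell)R_{\max}}{1-\gamma}+2\ell U,\qquad\Lambda=2\hat\kappa c_J .
\end{equation}

Suppose that bounded functions $x,e$ on $\mathcal S$ and a vector $z$ satisfy $x+z=e+\hat P_\theta x$ and $\zeta x=0$. Averaging under $\mu_\theta$ gives $z=\mu_\theta e$, and iterating gives $x-\mu_\theta x=\sum_{k\ge0}(\hat P_\theta^ke-\mu_\theta e)$. Therefore
\begin{equation}\label{eq:res}
\norm z\le\sup\norm e,\qquad\sup\norm x\le2\hat\kappa\sup\norm e .
\end{equation}
Equation \eqref{eq:gbe} has this form, with $x=u_\theta$, $z=\nabla J(\theta)$ and $e=F_\theta:=\sum_aQ_\theta(\cdot,a)\nabla\pi_\theta(a|\cdot)$. This yields $U$. Subtracting the equations for $\theta$ and $\theta'$ gives the same form, with
\[
x=u_\theta-u_{\theta'},\qquad z=\nabla J(\theta)-\nabla J(\theta'),\qquad e=F_\theta-F_{\theta'}+(\hat P_\theta-\hat P_{\theta'})u_{\theta'} .
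\]
The last term of $e$ has norm at most $\ell U\norm{\theta-\theta'}$. Since $\sum_a\nabla\pi_{\theta'}=0$,
\[
F_\theta-F_{\theta'}=\sum_aQ_\theta\,(\nabla\pi_\theta-\nabla\pi_{\theta'})+\sum_a\big[(Q_\theta-\gamma\zeta V_\theta)-(Q_{\theta'}-\gamma\zeta V_{\theta'})\big]\nabla\pi_{\theta'} .
\]
Here $\sum_a\norm{\nabla\pi_\theta-\nabla\pi_{\theta'}}\le(L+c_\Theta\ell)\norm{\theta-\theta'}$. Also $Q_\theta-\gamma\zeta V_\theta$ has gradient $\gamma\mathbb Pu_\theta$, so it is $U$-Lipschitz. Thus $\sup\norm e\le c_J\norm{\theta-\theta'}$, and \eqref{eq:res} proves \eqref{eq:mixconst}.

This $c_J$ is at most an absolute multiple of the constant of the same name in \citet{xiong2020}. Appendix~\ref{app:pg} now gives Theorems~\ref{thm:pg1} and~\ref{thm:pg2} with
\[
C_1=(d+1)\Big(4\hat\kappa+\frac3{1-\beta_1}\Big)\frac{G^3}{\varepsilon},\qquad
C_2\le\Big(6\hat\kappa+\frac4{1-\beta_1}\Big)\frac{c_JG^3}{\varepsilon^2}.
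\]
For $\alpha_T\le1/4$, and up to factors depending only on $\beta_1$ and $\beta_2$, each term of these two theorems is then bounded by a printed term, with one exception. The lower-order constant $C_1$ contains $d\hat\kappa$ where the printed one contains $d+\tau^*$. This term accounts for the correlation between the preconditioner and the samples noted above. It does not grow as $\alpha_T\to0$, whereas $\tau^*$ does. The printed term of order $d(\tau^*)^2$ does not arise.

\end{document}
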